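# Optimal Lower Bounds on the Number of Support Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Steinwart (2003) showed that support vector machines (SVMs) with a universal kernel need linearly many support vectors on noisy data if the regularization parameter $\lambda_n$ decreases slowly. We find the exact range of null sequences for which this theorem holds, namely $\liminf n\lambda_n>0$. In this range we prove it for all convex admissible losses, with or without offset, with an improved constant, exponentially small failure probability, and uniformly in the regularization parameter. For losses of hinge type we then determine the best constant for every null sequence. For the hinge loss it is twice the Bayes risk if $\liminf n\lambda_n>0$, and the Bayes risk otherwise.

**Keywords:** Support vector machines, Sparseness, Regularization, Universal kernels

## 1. Introduction

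Let $X$ be a compact metric space, $Y:=\{-1,1\}$, and let $T=((x_1,y_1),\dots,(x_n,y_n))$ be an i.i.d. sample from a Borel probability measure $P$ on $X\times Y$. An SVM predicts labels by the sign of $f+b$, where $(f,b)$ solves

$$\min_{f\in H,\ b\in B}\ \lambda\|f\|_H^2+\frac1n\sum_{i=1}^n L\big(y_i,f(x_i)+b\big).\tag{1}$$

In this problem $H$ is the reproducing kernel Hilbert space (RKHS) of a kernel $k$, the loss $L$ is convex, and either $B=\{0\}$ (no offset) or $B=\mathbb R$. The hinge loss $(1-yt)_+$ gives the L1-SVM, and its square gives the L2-SVM. The component $f=f_{T,\lambda}$ of a solution is unique. The cost of evaluating it is governed by its number of support vectors $\#SV(f)$, the least number of functions $k(x,\cdot)$ of which it is a linear combination.

Steinwart (2003, Theorem 9) proved that for universal kernels, with probability tending to one,

$$\#SV(f_{T,\lambda_n})\ge(\mathcal S_{L,P}-\varepsilon)\,n.\tag{2}$$

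The constant $\mathcal S_{L,P}$ is at least the Bayes risk $\mathcal R_P$ if the marginal $P_X$ has no atoms. The theorem assumes $\lambda_n\to0$ and $n\lambda_n^2/|L_{\lambda_n}|_1^2\to\infty$, where $|L_\lambda|_1$ is the Lipschitz constant of $L$ on an interval with length of order $\lambda^{-1/2}$. Its version with offset (Theorem 10 there) needs at least $n\lambda_n^3\to\infty$, together with further assumptions on $L$ and $P$.

Later work improved the constant. Steinwart (2004) obtained $2\mathcal R_P$ for the L1-SVM, and showed that the Gaussian kernel attains this value if $\lambda_n$ decreases sufficiently slowly. For the hinge loss the lower bound can also be derived from generalization bounds, since the fraction of support vectors dominates the empirical hinge risk (Steinwart and Christmann, 2008, Sect. 8.4). Closest to our work, Bartlett and Tewari (2007) computed the limiting fraction for losses $\phi((t_0-yt)_+)$ with smooth $\phi$. They assume an analytic universal kernel, a marginal with a density, and slowly decreasing $\lambda_n$.

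These results do not say how much regularization the bounds really require, or which constant is correct without it. We answer both questions. Informally, our first main result (Theorem 3) reads:

*If $\lambda_n\to0$ and $\liminf n\lambda_n>0$, then (2) holds for all convex admissible losses, universal kernels and distributions, with an explicit constant $\mathcal G_{L,P}\ge\mathcal S_{L,P}$.*

This covers SVMs with a fixed cost parameter $C=1/(2n\lambda_n)$. The constant extends that of Bartlett and Tewari to arbitrary convex admissible losses. Our second main result (Theorem 6) concerns a class of losses that contains those of the L1- and the L2-SVM:

*The best constant valid for all universal kernels equals $\mathcal G_{L,P}$ if $\liminf n\lambda_n>0$, and equals $\mathcal R_P$ otherwise.*

In particular, let $C$ tend to infinity, however slowly. Then there is a fixed universal kernel for which, along a subsequence, the L1-SVM approaches the Bayes risk with only half of the familiar $2\mathcal R_Pn$ support vectors. For the L2-SVM the constant can drop from $1$ to $\mathcal R_P$.

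Section 2 introduces the necessary notions, explains the ideas, and presents the results with examples. Section 3 contains the proofs.

## 2. Bounding the Number of Support Vectors Optimally

We first define the quantities that appear in the bounds. We then outline the arguments and state the results.

### 2.1 Kernels, Loss Functions, and the Constant

All statements apply to both choices of $B$. With offset, (1) may have no solution if all labels agree, and our assertions refer to the solutions that exist. Events defined by the existence of a solution are projections of Borel sets, so we work with the completion of $P^n$. We write $\eta(x):=P(1|x)$ and $X_{cont}:=\{x:P_X(\{x\})=0\}$. The misclassification probability of $\operatorname{sign}g$ is $\mathcal R_P(g)$, and $\mathcal R_P=\int\min\{\eta,1-\eta\}\,dP_X$.

Let $\mathcal K$ be the set of continuous positive semidefinite kernels on $X$. It is a complete metric space under the supremum norm. A kernel $k\in\mathcal K$ is *universal* if $H$ is dense in $C(X)$. For such a kernel the functions $k(x,\cdot)$, $x\in X$, are linearly independent, so an expansion with distinct points and non-zero coefficients is minimal (Steinwart, 2003, Lemma 1).

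Let $(\mu_j)$ be the eigenvalues of the covariance operator $\int k(x,\cdot)\otimes k(x,\cdot)\,dP_X(x)$, and put

$$\mathcal N(\lambda):=\sum_j\min\{1,\mu_j/\lambda\}.$$

Up to a factor of two, this is the effective dimension known from kernel regression (Zhang, 2005). Since $\sum_j\mu_j<\infty$, dominated convergence gives $\lambda\mathcal N(\lambda)\to0$ as $\lambda\to0$. As $\mathcal N$ is non-increasing, it follows that

$$\liminf n\lambda_n>0\quad\Longrightarrow\quad\mathcal N(\lambda_n)/n\to0.\tag{3}$$

A *convex loss* is a function $L:Y\times\mathbb R\to[0,\infty)$ that is convex in its second argument. We extend it to $\overline{\mathbb R}=[-\infty,\infty]$ by continuity, write $\partial L(y,t)$ for its subdifferential in $t$, and put $L_0:=\max_yL(y,0)$. The expected and the empirical loss of $g$ are $\mathcal R_{L,P}(g)$ and $\mathcal R_{L,T}(g)$. Let $F^*(\alpha)\subset\overline{\mathbb R}$ be the set of minimizers of

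$$C(\alpha,\cdot):=\alpha L(1,\cdot)+(1-\alpha)L(-1,\cdot).$$

The loss is *admissible* if $F^*(\alpha)\subset[-\infty,0)$ for $\alpha<1/2$ and $F^*(\alpha)\subset(0,\infty]$ for $\alpha>1/2$. In that case $\partial L(1,0)\subset(-\infty,0)$ and $\partial L(-1,0)\subset(0,\infty)$ (Steinwart, 2003, Lemma 19). Hence $L(y,t)\to\infty$ as $yt\to-\infty$, and every element of the closed, possibly empty, interval

$$Z_y:=\{t\in\mathbb R:0\in\partial L(y,t)\}$$

has sign $y$.

The constant $\mathcal S_{L,P}$ in (2) is the probability that $x\in X_{cont}$ and $F^*(\eta(x))\cap Z_y=\emptyset$. If $F^*(1/2)$ meets both $Z_1$ and $Z_{-1}$, the term $\frac12P_X(X_{cont}\cap\{\eta=1/2\})$ is added. Our constant also takes the slopes of the loss into account.

**Definition 1** *Let $L$ be convex and admissible. If $Z_y\neq\emptyset$, let $\tau_y$ be its point nearest to $0$. Let $a_y\ge0$ and $a_y'>0$ be the absolute values of the one-sided derivatives of $L(y,\cdot)$ and $L(-y,\cdot)$ at $\tau_y$, both taken from the side of the origin. Put $\kappa_y:=1+a_y'/a_y$, with $\kappa_y:=\infty$ if $a_y=0$ or $Z_y=\emptyset$. Define*

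$$G_L(\alpha):=\min\{1,\ \kappa_1(1-\alpha),\ \kappa_{-1}\alpha\},\qquad0<\alpha<1.$$

*Set $G_L(1):=0$ if $Z_1\ne\emptyset$ and $G_L(1):=1$ otherwise, and define $G_L(0)$ in the same way from $Z_{-1}$. Finally, let*

$$\mathcal G_{L,P}:=\int_{X_{cont}}G_L(\eta(x))\,dP_X(x).$$

For the losses of Bartlett and Tewari (2007), $G_L$ is the function they found. We shall prove optimality for the following class.

**Definition 2** *A convex admissible loss is of* hinge type *if, for both $y\in Y$, we have $L(y,t)=0$ exactly when $yt\ge1$, and $L(-y,\cdot)$ is differentiable at $y$.*

### 2.2 Towards a Proof: Balanced Coefficients and Spiked Kernels

This subsection is informal. As in Steinwart (2003), the starting point is that the coefficient of $x_i$ is proportional to a subgradient $h_i\in\partial L(y_i,t_i)$ at the fitted value $t_i$. That paper locates $t_i$ by comparing $f_{T,\lambda}$ with the infinite-sample solution in the norm of $H$, which is the source of its conditions on $\lambda_n$.

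We instead take a weak limit of the empirical distribution of $(x_i,y_i,t_i,h_i)$ and show:

*In the limit, $y$ is independent of $t$ given $x$, and $h$ has mean zero given $x$ and $t$.*

So the coefficients of one label must be balanced by those of the other, and the slopes of $L$ determine how many samples this takes. A global form of this balance appears in Steinwart (2003, Example 2). The combination of weak limits with monotonicity is borrowed from nonlinear partial differential equations (see Evans, 1990).

For the converse we add a small diagonal term to the kernel. It is classical that this turns a hard margin SVM into an L2-SVM (Cristianini and Shawe-Taylor, 2000, Ch. 6). Haas et al. (2023) use narrow continuous spikes in a similar way to obtain consistent interpolation. We let the height of the spike depend on the point. If $n\lambda_n\to0$, a small set of samples with low spikes then determines the remaining part of the solution. One extra feature makes these samples push the decision function beyond the margin everywhere else. Baire's theorem finally yields a single universal kernel that behaves in this way infinitely often.

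### 2.3 Results and Examples

We begin with the lower bound.

**Theorem 3** *Let $L$ be convex and admissible, $k$ universal, and $P$ a Borel probability measure on $X\times Y$. Let $\lambda_n>0$ satisfy $\liminf n\lambda_n>0$ or, more generally, $\mathcal N(\lambda_n)/n\to0$. Then for every $\varepsilon>0$ there are $\bar\lambda,c>0$ such that for all sufficiently large $n$,*

$$P^n\Big(\#SV(f_{T,\lambda})\ge(\mathcal G_{L,P}-\varepsilon)n\ \text{ for all }\lambda\in[\lambda_n,\bar\lambda]\Big)\ge1-e^{-cn}.$$

By the Borel–Cantelli lemma, $\liminf\#SV(f_{T,\hat\lambda_n})/n\ge\mathcal G_{L,P}$ almost surely for every choice $\lambda_n\le\hat\lambda_n\to0$, even a data-dependent one. The next proposition shows that Theorem 3 contains Theorems 9 and 10 of Steinwart (2003).

**Proposition 4** *We always have $\mathcal G_{L,P}\ge\mathcal S_{L,P}$. If $P_X$ has no atoms, then also $\mathcal G_{L,P}\ge2\mathcal R_P$.*

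A weaker bound needs no condition on $\lambda$. It is a form of the known relation between support vectors and risk, which goes back to Vapnik's leave-one-out bound (see Kowalczyk, 2001, and Campi and Garatti, 2021). We include a proof for our setting.

**Proposition 5** *Let $L$ be convex and admissible, $k$ universal, and $P_X$ atomless. For all $n\ge1$, $\lambda,\varepsilon>0$ and $r\in[0,1)$, the probability that (1) has a solution with*

$$\mathcal R_P(f+b)\ge r\quad\text{and}\quad\#SV(f)\le(r-\varepsilon)n$$

*is at most $(n+1)^2(1-r)^{-2}e^{-2\varepsilon^2n}$.*

For $r=\mathcal R_P$ the first condition is automatic. Our second main theorem shows that one of these two lower bounds is optimal for each null sequence.

**Theorem 6** *Let $L$ be of hinge type. Let $P_X$ be atomless with $P_X(\eta>1/2)>0$ and $P_X(\eta<1/2)>0$. For a positive sequence $\lambda_n\to0$ put*

$$s:=\begin{cases}\mathcal G_{L,P}&\text{if }\liminf n\lambda_n>0,\\ \mathcal R_P&\text{if }\liminf n\lambda_n=0.\end{cases}$$

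*i) For every universal kernel and every $\varepsilon>0$, the probability of $\#SV(f_{T,\lambda_n})<(s-\varepsilon)n$ tends to $0$ exponentially fast.*

*ii) There is a dense $G_\delta$ subset of $\mathcal K$, consisting of universal kernels, for each of which $\#SV(f_{T,\lambda_n})/n\to s$ in probability along a subsequence.*

*iii) If $\liminf n\lambda_n=0$, then along the subsequence in ii) the misclassification risks of the solutions tend to $\mathcal R_P$ in probability.*

Thus $s$ is the largest number that can replace $\mathcal S_{L,P}$ in (2) for all universal kernels. We also obtain the exact range of the original theorem.

**Corollary 7** *Let $X$ be uncountable and $\lambda_n\to0$. Then (2) holds with probability tending to one for all convex admissible $L$, all universal $k$, all $P$ and all $\varepsilon>0$ if and only if $\liminf n\lambda_n>0$.*

In the following examples $P_X$ is atomless. Claims of optimality refer to the distributions of Theorem 6.

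**Example 1** For the *L1-SVM* we have $\kappa_{\pm1}=2$ and $\mathcal G_{L,P}=2\mathcal R_P$. The best constant is $2\mathcal R_P$ if the cost parameters $1/(2n\lambda_n)$ are bounded, and $\mathcal R_P$ if they are not.

**Example 2** For the *L2-SVM* we have $\kappa_{\pm1}=\infty$ and $\mathcal G_{L,P}=\mathcal S_{L,P}=P_X(0<\eta<1)$. Steinwart (2003) requires $n\lambda_n^3\to\infty$ without offset and $n\lambda_n^4/\log n\to\infty$ with offset. Both conditions can be replaced by $\liminf n\lambda_n>0$. Outside this range the best constant is $\mathcal R_P$.

**Example 3** For $L(y,t)=(e^{1-yt}-1)_+$ the original condition forces $\lambda_n$ to be at least of order $(\log n)^{-2}$, whereas Theorem 3 allows $1/n$. If $\min\{\eta,1-\eta\}<1/(1+e^2)$ everywhere, the constant rises from $\mathcal S_{L,P}=\mathcal R_P$ to $(1+e^2)\mathcal R_P$.

**Example 4** If $\mu_j=O(j^{-p})$ with $p>1$, then $\mathcal N(\lambda)=O(\lambda^{-1/p})$. For such kernels Theorem 3 applies whenever $n^p\lambda_n\to\infty$.

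**Remark 8** Theorem 6 is a statement about the class of all universal kernels. The set in ii) depends on $L$, $P$ and $(\lambda_n)$. For $X\subset\mathbb R^d$ it contains kernels arbitrarily close to the Gaussian kernel, but we do not claim that it contains a standard one. A subsequence suffices to exclude every larger constant, and we leave open whether one kernel can attain $\mathcal R_P$ along the whole sequence. For losses that are not of hinge type we do not claim that $\mathcal G_{L,P}$ is optimal.

## 3. Proofs

Throughout, $L$ is convex and admissible. For a solution $(f,b)$ of (1) we write $t_i:=f(x_i)+b$. The inequalities of Hoeffding and McDiarmid and Sauer's lemma can be found in Devroye et al. (1996).

### 3.1 Two Technical Lemmas

The first lemma holds for every kernel, continuous or not. Equation (4) is the quantified representer theorem of Steinwart (2003).

**Lemma 9** *A pair $(f,b)\in H\times B$ solves (1) if and only if there are $h_i\in\partial L(y_i,t_i)$ with*

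$$-2\lambda f=\frac1n\sum_{i=1}^nh_ik(x_i,\cdot)\tag{4}$$

*and, if $B=\mathbb R$, with $\sum_ih_i=0$. In this case:*

*i) $\lambda\|f\|^2+\frac1n\sum_iL(y_i,t_i)\le L_0$.*

*ii) $\big|\frac1n\sum_ih_ig(x_i)\big|\le2\sqrt{\lambda L_0}\,\|g\|$ for all $g\in H$.*

*iii) $h_it_i\ge-L_0$ for all $i$, $\ \sum_ih_it_i\le0$, and $\frac1n\sum_i|h_it_i|\le2L_0$.*

**Proof** The characterization says that $0$ lies in the subdifferential of the objective, which is a sum of continuous convex functions. Comparison with $(0,0)$ gives i). By (4), $\frac1n\sum h_ig(x_i)=-2\lambda\langle f,g\rangle$, and this gives ii). Taking $g=f$ and using $b\sum h_i=0$, we get $\frac1n\sum h_it_i=-2\lambda\|f\|^2\le0$. Convexity gives $h_it_i\ge L(y_i,t_i)-L(y_i,0)\ge-L_0$. The negative parts of the $h_it_i$ therefore have average at most $L_0$, and so do the positive parts. ∎

**Lemma 10** *If $0<\alpha<1$ and $\kappa_1(1-\alpha)<1$, then $F^*(\alpha)=\{\tau_1\}$. If $0<\alpha<1$ and $\kappa_{-1}\alpha<1$, then $F^*(\alpha)=\{\tau_{-1}\}$. Moreover, $\kappa_{\pm1}\ge2$.*

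**Proof** The first hypothesis implies $-\alpha a_1+(1-\alpha)a_1'<0$. This number is the left derivative of $C(\alpha,\cdot)$ at $\tau_1$. The right derivative there is positive, so $F^*(\alpha)=\{\tau_1\}$. By admissibility this cannot happen for $\alpha<1/2$, and hence $\kappa_1\ge2$. The other label is symmetric. ∎

### 3.2 Asymptotic Behaviour of the Coefficients

Since $\eta$ and the indicator of $X_{cont}$ need not be continuous, we carry them along as coordinates:

$$\hat x:=\big(x,\eta(x),1_{X_{cont}}(x)\big)\in\hat X:=X\times[0,1]\times\{0,1\}.$$

We also put $r_i:=1_{\{y_i=1\}}-\eta(x_i)$ and $\psi_l(t):=(1+e^{-t})^{-l}$ for integers $l\ge0$. Each $\psi_l$ is non-decreasing and $l$-Lipschitz with values in $[0,1]$. The span of these functions is dense in $C(\overline{\mathbb R})$. The following result is deterministic.

**Proposition 11** *Let $k$ be universal. Consider a sequence of training sets with sizes $n\to\infty$, parameters $\lambda\to0$, solutions of (1), and numbers $h_i$ as in Lemma 9. Assume that*

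$$\frac1n\sum_i\varphi(\hat x_i)\to\int\varphi(\hat x)\,dP_X(x)\qquad\text{for all }\varphi\in C(\hat X),\tag{5}$$

$$\frac1n\sum_ir_i\,g(x_i)\psi_l(t_i)\to0\qquad\text{for all }g\in C(X),\ l\ge0.\tag{6}$$

*Then $\liminf\frac1n\operatorname{card}\{i:x_i\in X_{cont},\ h_i\ne0\}\ge\mathcal G_{L,P}$.*

**Proof** *Step 1: the limit distribution.* Pass to a subsequence along which the lower limit is a limit. The set

$$\Gamma:=\{(y,t,h)\in Y\times\overline{\mathbb R}\times\mathbb R:\ |t|=\infty\text{ or }h\in\partial L(y,t)\}$$

is closed. Let $\nu_n$ be the empirical distribution of $(\hat x_i,y_i,t_i,h_i)$ on $\hat X\times\Gamma$. By Lemma 9 iii),

$$\int|h|\,1_{\{|t|>R\}}\,d\nu_n\le2L_0/R\qquad\text{for all }R>0.\tag{7}$$

Subgradients of $L$ are bounded on $[-R,R]$, so $h$ is uniformly integrable under $(\nu_n)$. The other coordinates range over compact spaces. By Prokhorov's theorem a further subsequence converges weakly to the law $\nu$ of a random vector. By (5) this vector has the form $(\hat x,y,t,h)$ with $x\sim P_X$. It has four properties.

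a) $\nu(y=1\,|\,x,t)=\eta(x)$. Indeed, the expression in (6) is the integral of a bounded continuous function with respect to $\nu_n$, and the products $g(x)\psi_l(t)$ span a dense subspace of $C(X\times\overline{\mathbb R})$.

b) $\mathbb E(h\,|\,x)=0$. Lemma 9 ii) and uniform integrability give $\mathbb E\,hg(x)=0$ for $g\in H$. Universality extends this to $g\in C(X)$.

c) Almost surely, $h=0$ if $|t|=\infty$, and $t$ is finite if $0<\eta(x)<1$. The integrand in (7) is non-negative and lower semicontinuous, so (7) holds for $\nu$. This gives the first claim. In the same way, Lemma 9 i) and a) give $\mathbb E\,C(\eta(x),t)=\mathbb EL(y,t)\le L_0$, which gives the second.

d) Put $Q:=ht$ for finite $t$ and $Q:=0$ otherwise. Then $Q$ is integrable and $\mathbb EQ\le0$. To see this, note that $Q\ge-L_0$ on $\Gamma$. For finite $t$, convexity also gives

$$Q\ge2\big(L(y,t)-L(y,t/2)\big).$$

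In either direction $t\to\pm\infty$, a non-negative convex function has a finite limit or eventually increases with $|t|$. So the right-hand side has a non-negative lower limit, and $Q$ is lower semicontinuous on $\Gamma$. The claim now follows from Lemma 9 iii).

*Step 2: balance.* We show that $\bar h:=\mathbb E(h\,|\,x,t)$ vanishes almost surely. By c) it vanishes for infinite $t$. For finite $t$, property a) gives

$$\bar h\in\eta(x)\,\partial L(1,t)+(1-\eta(x))\,\partial L(-1,t)=\partial C(\eta(x),t).$$

Fix $x$ outside a null set and work with the conditional distribution given $x$. By b), $\mathbb E(\bar h\,|\,x)=0$.

If $C(\eta(x),\cdot)$ has no real minimizer, it is monotone. Then $\bar h$ has only one sign, so $\bar h=0$ and $\mathbb E(Q\,|\,x)=0$.

If it has a real minimizer $t^*$, then

$$\mathbb E(Q\,|\,x)=\mathbb E\big(\bar h\,(t-t^*)1_{\{|t|<\infty\}}\,\big|\,x\big),$$

and the integrand is non-negative by monotonicity of the subdifferential.

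Hence $\mathbb E(Q\,|\,x)\ge0$ in both cases, and d) forces equality for almost every $x$. In the second case this gives $\bar h=0$ on $\{t\ne t^*\}$. Since $\bar h$ is a function of $(x,t)$ with conditional mean zero, it also vanishes almost surely on $\{t=t^*\}$.

*Step 3: counting.* Condition on $(x,t)$ with $0<\eta(x)<1$, so that $t$ is finite. If $t\notin Z_1\cup Z_{-1}$, then $h\ne0$. If $t\in Z_1$, then $t\ge\tau_1$. By monotonicity, $h\ge a_1'>0$ for $y=-1$ and $h\ge-a_1$ for $y=1$. Therefore

$$0=\bar h\ge(1-\eta(x))\,a_1'-a_1\,\nu(y=1,\,h\neq0\,|\,x,t).$$

This implies $a_1>0$ and

$$\nu(h\ne0\,|\,x,t)\ge(1-\eta(x))(1+a_1'/a_1)=\kappa_1(1-\eta(x)).$$

The case $t\in Z_{-1}$ is symmetric. In all cases $\nu(h\ne0\,|\,x,t)\ge G_L(\eta(x))$.

Let $O$ be the set on which the third coordinate in $\hat X$ equals $1$ and, in addition, $h\ne0$ or $Z_y=\emptyset$. The last estimate and the definition of $G_L(0)$ and $G_L(1)$ give $\nu(O)\ge\mathcal G_{L,P}$. Since $O$ is open, $\liminf\nu_n(O)\ge\mathcal G_{L,P}$. Every sample in $O$ has $x_i\in X_{cont}$ and $h_i\ne0$, because $h_i=0$ would imply $t_i\in Z_{y_i}$. ∎

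### 3.3 Typical Training Sets

The next lemma verifies (6). It is the only place where the proof of Theorem 3 uses a lower bound on $\lambda$.

**Lemma 12** *Assume $\mathcal N(\lambda_n)/n\to0$. Let $g\in C(X)$ with $\|g\|_\infty\le1$, let $l\ge0$, and let $\varepsilon>0$. There is $c>0$ such that for large $n$, with probability at least $1-e^{-cn}$,*

$$\Big|\frac1n\sum_ir_i\,g(x_i)\,\psi_l\big(f(x_i)+b\big)\Big|\le2\varepsilon$$

*for all $b\in\mathbb R$ and all $f\in H$ with $\lambda_n\|f\|^2\le L_0$.*

**Proof** Choose $\delta,\gamma\in(0,1)$ with $l\delta\sqrt{L_0}\le\varepsilon$ and $\gamma\log(e/\gamma)\le\varepsilon^2$. Put $\theta:=\delta^2\lambda_n$. Let $K$ be the Gram matrix of $x_1,\dots,x_n$, and let $d$ be the number of eigenvalues of $K/n$ that exceed $\theta$.

Project the vectors $k(x_i,\cdot)$ onto the span of the eigenvectors of the covariance operator with $\mu_j>\theta$, and onto its orthogonal complement. This splits $K=K_0+K_1$ into two Gram matrices. By Weyl's inequality, $d\le\operatorname{rank}K_0+\operatorname{tr}K_1/(n\theta)$. Hence

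$$\mathbb Ed\le\mathcal N(\theta)\le\delta^{-2}\mathcal N(\lambda_n)=o(n).$$

By eigenvalue interlacing, replacing one sample changes $d$ by at most one. McDiarmid's inequality thus gives $P^n(d+1>\gamma n)\le e^{-\gamma^2n/2}$ for large $n$.

Now fix $x_1,\dots,x_n$ with $d+1\le\gamma n$. Let $W\subset\mathbb R^n$ be spanned by $(1,\dots,1)$ and the $d$ leading eigenvectors of $K$. The sets $I=\{i:w_i>0\}$, $w\in W$, form a class of VC dimension at most $d+1$. By Sauer's lemma there are at most $(e/\gamma)^{\gamma n}\le e^{\varepsilon^2n}$ of them. The variables $r_ig(x_i)$ are conditionally independent and centred, and each ranges over an interval of length at most one. By Hoeffding's inequality, with conditional probability at least $1-2e^{-\varepsilon^2n}$,

$$\Big|\sum_{i\in I}r_ig(x_i)\Big|\le\varepsilon n\qquad\text{for all these }I.$$

For $w\in W$ and $0<u<1$, the set $\{i:\psi_l(w_i)>u\}$ belongs to the class, since $W$ contains the constants. Integrating over $u$ gives $|\sum_ir_ig(x_i)\psi_l(w_i)|\le\varepsilon n$ for all $w\in W$.

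Finally, $(f(x_i))_i=K^{1/2}v$ for some $v\in\mathbb R^n$ with $|v|\le\|f\|$. The projection $w$ of $(f(x_i)+b)_i$ onto $W$ therefore satisfies

$$\frac1n\sum_i(f(x_i)+b-w_i)^2\le\theta\|f\|^2\le\delta^2L_0.$$

Replacing $w_i$ by $f(x_i)+b$ thus changes the average by at most $l\delta\sqrt{L_0}\le\varepsilon$. ∎

### 3.4 Perturbing the Kernel

In this subsection and the next, $L$, $P$ and $(\lambda_n)$ are as in Theorem 6. For a Borel measurable kernel $k$ define

$$M(k,T):=\max\operatorname{card}\{i:y_it_i\le1\},\qquad\Psi_n(k):=\frac1n\,\mathbb E\,M(k,T).$$

The maximum runs over all solutions of (1) with $\lambda=\lambda_n$, and we set $M:=n$ if all labels agree. Since $y_it_i>1$ implies $h_i=0$, we have $\#SV(f_{T,\lambda_n})\le M(k,T)$.

**Lemma 13** *For fixed labels, $M$ is an upper semicontinuous function of the Gram matrix. Consequently $\Psi_n$ is upper semicontinuous on $\mathcal K$.*

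**Proof** We may assume that both labels occur. The fitted values are $t_i=(K^{1/2}v)_i+b$, where $(v,b)$ minimizes $\lambda_n|v|^2+\frac1n\sum L(y_i,t_i)$ over $\mathbb R^n\times B$. This objective is jointly continuous in $(K,v,b)$. Because both labels occur, the set on which it is at most $L_0$ is bounded, uniformly for bounded $K$. So minimizers exist. Moreover, if $K_m\to K$, then any minimizers for $K_m$ have a subsequence converging to a minimizer for $K$. The conditions $y_it_i\le1$ are closed, and the first claim follows. Fatou's lemma gives the second. ∎

We call $k'$ a *step kernel* if

$$k'(x,x')=v(x)^\top\Sigma\,v(x')+\chi(x)1_{\{x=x'\}},$$

where $\Sigma$ is a positive definite matrix, and the Borel maps $v$ and $\chi\ge0$ take finitely many values. On samples of bounded size, such kernels can be imitated by continuous ones.

**Lemma 14** *Let $k_0\in\mathcal K$ and let $k'$ be a step kernel with $\|k'-k_0\|_\infty\le\delta$, where $\delta>0$. For all $N\ge1$ and $\varepsilon>0$ there is $k\in\mathcal K$ with $\|k-k_0\|_\infty\le2\delta$ and $|\Psi_n(k)-\Psi_n(k')|\le\varepsilon$ for all $n\le N$.*

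**Proof** Put $\gamma:=\varepsilon/(2N^2)$. Choose $r>0$ such that $k_0$ changes by at most $\delta$ when its arguments move by less than $r$. Since $P_X$ is atomless, we can partition $X$ into finitely many non-empty Borel sets $E_l$ of diameter less than $r$ and mass at most $\gamma$, on which $v$ and $\chi$ are constant. Choose $z_l\in E_l$ and compact sets $F_l\subset E_l$ of total mass at least $1-\gamma$.

The open ball of radius $r$ around $z_l$, with $\bigcup_{m\ne l}F_m$ removed, is an open set containing $E_l$. Let $(\pi_l)$ be a continuous partition of unity subordinate to these sets. Then $\pi_l=1$ on $F_l$. The kernel

$$k(x,x'):=\sum_{l,m}\pi_l(x)\pi_m(x')\,k'(z_l,z_m)$$

belongs to $\mathcal K$ and is within $2\delta$ of $k_0$. With probability at least $1-n\gamma-n^2\gamma\ge1-\varepsilon$, the samples lie in distinct sets $F_l$. In that case $k$ and $k'$ have the same Gram matrix. ∎

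### 3.5 Kernels with Few Support Vectors

Fix $k_0\in\mathcal K$ and $\delta,\varepsilon\in(0,1)$. Both constructions start from a Borel partition $A_1,\dots,A_J$ of $X$ with points $z_j\in A_j$. Write $p_j:=P_X(A_j)$ and $\eta_j:=P(y=1\,|\,x\in A_j)$. We require that

- $|k_0(x,x')-k_0(z_j,z_l)|\le\delta$ on $A_j\times A_l$;
- $\sum_jp_jG_L(\eta_j)\le\mathcal G_{L,P}+\varepsilon$ and $\sum_jp_j\min\{\eta_j,1-\eta_j\}=\mathcal R_P$;
- $p_1,p_2>0$, $\ p_1+p_2\le\varepsilon$, and $\eta_1>1/2>\eta_2$.

To obtain such a partition, intersect sets of small diameter with the preimages under $\eta$ of $\{0\}$, $\{1/2\}$, $\{1\}$ and of short subintervals of $(0,1/2)$ and $(1/2,1)$. This gives the first two properties, since $G_L$ is Lipschitz on $(0,1)$. Then cut $A_1$ and $A_2$ off suitable cells.

Let $\Sigma:=(k_0(z_j,z_l))_{j,l}+\delta I$ and let $e_j$ be the unit vectors. With $v=e_j$ on $A_j$, the kernel $v(x)^\top\Sigma v(x')$ is within $2\delta$ of $k_0$. Cells of mass zero almost surely contain no samples. On them we always keep $v=e_j$, and we omit them from all sums.

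By Lyapunov's theorem, the range of an atomless finite $\mathbb R^2$-valued measure is convex (Diestel and Uhl, 1977, Ch. IX). We apply this to $A\mapsto(P(A\times\{1\}),P(A\times\{-1\}))$. It shows that each $A_j$ can be divided into finitely many parts of prescribed masses, on each of which the label $1$ again has probability $\eta_j$. We call this an *even split*.

**Proposition 15** *There is a step kernel $k'$ with $\|k'-k_0\|_\infty\le4\delta$ and $\limsup_n\Psi_n(k')\le\mathcal G_{L,P}+4\varepsilon$.*

**Proof** Fix an integer $m\ge1/\varepsilon$. Split each $A_j$, $j\ge3$, evenly into $m$ parts of equal mass. Put $u:=l/m$ on the $l$-th part and $u:=0$ elsewhere. Let $\chi:=0$ and

$$v(x):=e_j+\rho\,u(x)(e_1-e_2),\qquad x\in A_j.$$

For small $\rho>0$ the resulting kernel is within $4\delta$ of $k_0$. With or without offset, its decision functions are

$$g=c_j+\rho\,(c_1-c_2)\,u\quad\text{on }A_j,\qquad c\in\mathbb R^J.\tag{8}$$

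*Location of the solution.* Let $g^*$ be the function (8) with coefficients $c_j^*\in F^*(\eta_j)\cap[-1,1]$. Then $\mathcal R_{L,P}(g^*)=\sum_jp_j\min C(\eta_j,\cdot)+O(\rho)$. Almost surely, the frequencies of the finitely many combinations of a part and a label converge to their probabilities. We argue on this event. Since $L\ge0$, we have $\mathcal R_{L,T}(g)=(1+o(1))\mathcal R_{L,P}(g)$ uniformly over (8). As $\lambda_n\to0$, every solution satisfies $\mathcal R_{L,P}(g)\le\mathcal R_{L,P}(g^*)+o(1)$. So each value $t$ of $g$ on $A_j$ satisfies

$$C(\eta_j,t)\le\min C(\eta_j,\cdot)+O(\rho)+o(1),$$

where the constant in $O(\rho)$ depends only on $L$, $m$ and the partition. By convexity we can fix $\rho$ so small that the following hold for all large $n$ and all solutions.

a) We have $c_1\ge s_0:=\frac12\min F^*(\eta_1)>0$ and $c_2\le0$. Thus for $j\ge3$ the $m$ values of $g$ on $A_j$ are at least $\rho s_0/m$ apart.

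b) If $0<\eta_j<1$ and $\kappa_1(1-\eta_j)<1$, then $h_i\le a_1'+\varepsilon a_1$ for all samples in $A_j$ with label $-1$. Here we use that $F^*(\eta_j)=\{1\}$ by Lemma 10, that $a_1>0$, and that $L(-1,\cdot)$ is differentiable at $1$. The symmetric statement holds if $\kappa_{-1}\eta_j<1$.

*Counting.* Let $j\ge3$. The indicator of $A_j$ belongs to the RKHS, so Lemma 9 ii) gives

$$\frac1n\sum_{x_i\in A_j}h_i\to0.\tag{9}$$

We claim that at most a proportion $G_L(\eta_j)+2\varepsilon+o(1)$ of the samples in $A_j$ have $y_it_i\le1$. This is trivial if $G_L(\eta_j)=1$. By symmetry, two cases remain.

Suppose that $0<\eta_j<1$ and $G_L(\eta_j)=\kappa_1(1-\eta_j)<1$. Let $w$ be the proportion of parts on which $g<1$. Samples with label $1$ have $h_i\le-a_1$ on these parts and $h_i\le0$ on the others. By b) and (9),

$$0\le-a_1\eta_jw+(1-\eta_j)(a_1'+\varepsilon a_1)+o(1).$$

By a), $g=1$ on at most one part. The proportion in question is therefore at most

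$$(1-\eta_j)+\eta_jw+1/m+o(1)\le\kappa_1(1-\eta_j)+2\varepsilon+o(1).$$

Suppose next that $\eta_j=1$, so that all $h_i$ in the cell are non-positive. If $g\le1$ on two parts, then $g\le1-\rho s_0/m$ on one of them. There the $h_i$ lie below a fixed negative number, which contradicts (9) for large $n$. So the proportion is at most $1/m+o(1)$.

Summing over the cells and adding $p_1+p_2$, we obtain $\limsup M/n\le\mathcal G_{L,P}+4\varepsilon$ almost surely. Fatou's lemma completes the proof. ∎

The second construction produces the drop to the Bayes risk.

**Proposition 16** *Suppose that $n\lambda_n\to0$ along a subsequence. Then there is a step kernel $k'$ with $\|k'-k_0\|_\infty\le4\delta$ and $\limsup\Psi_n(k')\le\mathcal R_P+4\varepsilon$ along this subsequence.*

**Proof** If $\mathcal R_P=0$, then $\mathcal G_{L,P}=0$ and Proposition 15 applies. Otherwise some cell $A_q$ of positive mass has $0<\eta_q<1$. All limits below are almost sure limits along the subsequence.

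*The kernel.* Split each $A_j$ evenly into a set $D_j$ of mass $\varepsilon p_j$ and a remainder $U_j$. Split $D_q$ evenly into two halves, call one of them $D_0$, and keep the name $D_q$ for the other. Let $D:=\bigcup_{j\ge0}D_j$. Put

$$c_j^*:=2\eta_j-1\quad(j\ge1),\qquad c_0^*:=c_q^*,\qquad s^*:=c_1^*-c_2^*>0.$$

Let $\sigma_j:=1$ if $\eta_j\ge1/2$ and $\sigma_j:=-1$ otherwise. Add a coordinate with unit vector $e_0$, use the matrix $\tilde\Sigma:=\operatorname{diag}(\rho,\Sigma)$, and define

$$v:=\begin{cases}e_j&\text{on }D_j,\ j\ge1,\\ e_q+\rho(e_0-e_1+e_2)&\text{on }D_0,\\ e_j+4\sigma_je_0/s^*&\text{on }U_j.\end{cases}$$

Fix $\rho>0$ so small that $v(x)^\top\tilde\Sigma v(x')$ is within $3\delta$ of $k_0$. Let $\chi:=\omega\delta$ on $D$ and $\chi:=\delta$ elsewhere, where $\omega\in(0,1)$ is chosen below. Then $\|k'-k_0\|_\infty\le4\delta$.

*Eliminating the diagonal term.* The $x_i$ are almost surely distinct. The fitted values are then $t_i=g(x_i)+\xi_i$ with $g=\theta^\top v+b$, where $(\theta,b,\xi)$ minimizes

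$$\lambda_n\Big(\theta^\top\tilde\Sigma^{-1}\theta+\sum_i\frac{\xi_i^2}{\chi(x_i)}\Big)+\frac1n\sum_iL\big(y_i,g(x_i)+\xi_i\big).$$

Let $c_j$ be the value of $g$ on $D_j$. By the definition of $v$,

$$c_0=c_q+\rho(\theta_0-c_1+c_2),\qquad g=c_j+4\sigma_j\theta_0/s^*\ \text{ on }U_j.\tag{10}$$

Put $\ell_\beta(y,t):=\min_\xi\{\xi^2+\beta L(y,t+\xi)\}$ and $\beta_n:=\delta/(n\lambda_n)\to\infty$. Minimize over $\xi$ and multiply the objective by $\omega\beta_n$. This shows that $(\theta,b)$ minimizes

$$\frac{\omega\delta}n\,\theta^\top\tilde\Sigma^{-1}\theta+\frac1n\sum_{x_i\in D}\ell_{\omega\beta_n}(y_i,g(x_i))+\frac\omega n\sum_{x_i\notin D}\ell_{\beta_n}(y_i,g(x_i)).\tag{11}$$

The function $\ell_\beta$ is continuous in $t$ and non-increasing in $yt$, and it vanishes for $yt\ge1$. So clipping $t$ to $[-1,1]$ does not increase it. Since $L$ vanishes exactly for $yt\ge1$, we have $\ell_\beta(y,t)\uparrow(1-yt)_+^2$ as $\beta\to\infty$. By Dini's theorem the convergence is uniform on $[-1,1]$. For $t\in[-1,1]$, the conditional mean of $(1-yt)^2$ on $D_j$ is $1-(c_j^*)^2+(t-c_j^*)^2$.

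*Location of the solution.* Consider the competitor with $\theta_j=c_j^*$ for $j\ge1$, $\theta_0=s^*$ and $b=0$. It takes the value $c_j^*$ on every $D_j$, $j\ge0$, and is bounded by $5$. The minimum of (11) is therefore at most

$$\sum_{j\ge0}P_X(D_j)\big(1-(c_j^*)^2\big)+36\,\omega+o(1).$$

For a minimizer, let $\bar c_j$ be $c_j$ clipped to $[-1,1]$. Keeping only the middle term of (11), we obtain

$$\sum_{j\ge0}P_X(D_j)(\bar c_j-c_j^*)^2\le36\,\omega+o(1).$$

Choose $0<\gamma<\min\{1-|c_q^*|,\,c_1^*,\,-c_2^*\}$ with $2\gamma+2\gamma/\rho\le s^*/2$. Then fix $\omega$ so small that, for large $n$, every minimizer has $|\bar c_j-c_j^*|\le\gamma$ for all $j$.

Now $|\bar c_0|,|\bar c_q|<1$, so these two values were not clipped and $|c_0-c_q|\le2\gamma$. Also $\bar c_1>0>\bar c_2$, so $c_1-c_2\ge\bar c_1-\bar c_2\ge s^*-2\gamma$. The first equation in (10) gives

$$\theta_0\ge s^*-2\gamma-2\gamma/\rho\ge s^*/2.$$

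Moreover $\sigma_j\bar c_j\ge-\gamma>-1$, and hence $\sigma_jc_j>-1$. The second equation in (10) now gives $\sigma_jg>1$ on $U_j$.

For a sample in $U_j$ with label $\sigma_j$, the optimal $\xi_i$ is therefore $0$, and $y_it_i>1$. The proportion of such samples tends to $(1-\varepsilon)(1-\mathcal R_P)$. Thus $\limsup M/n\le\mathcal R_P+\varepsilon$, and Fatou's lemma gives the assertion. ∎

### 3.6 Proofs of the Main Theorems

**Proof of Theorem 3** By (3) we may assume $\mathcal N(\lambda_n)/n\to0$. Choose dense sequences $(\varphi_j)$ and $(g_j)$ in the unit balls of $C(\hat X)$ and $C(X)$. Let $\Omega_{m,n}$ be the set of training sets of size $n$ with the following properties:

- No point of $X_{cont}$ occurs twice.
- The two sides of (5) differ by at most $1/m$ for $\varphi_1,\dots,\varphi_m$.
- The conclusion of Lemma 12 holds with $\varepsilon=1/m$ for $g_1,\dots,g_m$ and all $l\le m$.

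By Hoeffding's inequality and Lemma 12, there is $c_m>0$ with $P^n(\Omega_{m,n})\ge1-e^{-c_mn}$ for large $n$.

We claim that for some $m$, the bound $\#SV(f_{T,\lambda})\ge(\mathcal G_{L,P}-\varepsilon)n$ holds whenever $n\ge m$, $T\in\Omega_{m,n}$ and $\lambda\in[\lambda_n,1/m]$. If not, choose a counterexample for each $m$. Its solution satisfies $\lambda_n\|f\|^2\le L_0$ by Lemma 9 i). The sequence of counterexamples therefore satisfies (5) and (6), first for the chosen test functions and then, by density, for all of them.

After repeated points in (4) are merged, every $x_i\in X_{cont}$ with $h_i\neq0$ keeps a non-zero coefficient. So Proposition 11 gives $\liminf\#SV/n\ge\mathcal G_{L,P}$ along this sequence, which is a contradiction. The theorem follows with $\bar\lambda:=1/m$ and $c:=c_m$. ∎

**Proof of Proposition 4** A point $x\in X_{cont}$ contributes at most $1$ to the integral that defines $\mathcal S_{L,P}$. So we need only consider points with $G_L(\eta(x))<1$. If $\eta(x)\in\{0,1\}$, such a point contributes $0$. Otherwise, by Lemma 10, it contributes $\min\{\eta(x),1-\eta(x)\}$. Both assertions now follow from $G_L(\alpha)\ge2\min\{\alpha,1-\alpha\}$, which holds because $\kappa_{\pm1}\ge2$. ∎

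**Proof of Proposition 5** Almost surely the $x_i$ are distinct. Then the $h_i$ are the same for all solutions, and $\#SV(f)=n-N$ with $N:=\operatorname{card}\{i:h_i=0\}$. Let $\mathcal E$ be the event that some solution $(f,b)$ has $\mathcal R_P(f+b)\ge r$.

Fix $I\subset\{1,\dots,n\}$ and condition on the samples outside $I$. Suppose that $\mathcal E$ occurs and that $h_i=0$ for all $i\in I$. By the optimality condition of Lemma 9, $(f,b)$ also minimizes (1) with the terms indexed by $I$ deleted. Hence $f$ equals a function $f'$ determined by the conditioning. Furthermore $t_i\in Z_{y_i}$, so $y_i(f'(x_i)+b)>0$ for $i\in I$.

Put $m_y:=\min\{yf'(x_i):i\in I,\ y_i=y\}$, where $\min\emptyset:=\infty$. The set $\{(x,y):yf'(x)\ge m_y\}$ contains all samples indexed by $I$. It is classified correctly by $f'+b$, so its probability is at most $1-r$. It is determined by at most two of these samples, which can be chosen in at most $(n+1)^2$ ways. Consequently

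$$P^n(\mathcal E,\ h_i=0\text{ for all }i\in I)\le A\,(1-r)^{|I|},\qquad A:=(n+1)^2(1-r)^{-2}.$$

As in Panconesi and Srinivasan (1997), we multiply by $u^{|I|}$, where $u:=e^{4\varepsilon}-1$, and sum over $I$. With Hoeffding's lemma this gives

$$\mathbb E\,1_{\mathcal E}\,e^{4\varepsilon N}\le A\big(1+u(1-r)\big)^n\le A\,e^{(4\varepsilon(1-r)+2\varepsilon^2)n}.$$

Markov's inequality at the level $N=(1-r+\varepsilon)n$ yields the assertion. ∎

**Proof of Theorem 6** Part i) follows from Theorem 3 and from Proposition 5 with $r=\mathcal R_P$.

For ii) we first show that the universal kernels form a dense $G_\delta$ subset of $\mathcal K$. Let $(g_j)$ be dense in $C(X)$. A kernel is universal exactly if, for all $j$ and $m$, some finite combination of the functions $k(x,\cdot)$ is at distance less than $1/m$ from $g_j$. Each of these conditions is open in $k$. For density, put $k_*:=\sum_j2^{-j}(1+\|g_j\|_\infty^2)^{-1}g_j\otimes g_j$. For $k\in\mathcal K$ and $\rho>0$, the RKHS of $k+\rho k_*$ contains every $g_j$, so this kernel is universal.

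Next consider the sets

$$\mathcal O_m:=\bigcup_{n\ge m}\{k\in\mathcal K:\Psi_n(k)<s+1/m\}.$$

They are open by Lemma 13. They are dense by Lemma 14, combined with Proposition 15 if $\liminf n\lambda_n>0$ and with Proposition 16 otherwise. By Baire's theorem, the universal kernels in $\bigcap_m\mathcal O_m$ form a dense $G_\delta$ set.

For such a kernel there are $n_m\to\infty$ along which $V_m:=\#SV(f_{T,\lambda_{n_m}})/n_m$ satisfies $\limsup\mathbb EV_m\le s$. Part i) gives $\mathbb E(s-V_m)_+\to0$. Together these imply $\mathbb E|V_m-s|\to0$, which proves ii).

For iii), apply Proposition 5 with $r:=\mathcal R_P+2\varepsilon$ and $\varepsilon<1/4$. The probability that some solution has risk at least $r$ is at most $P^{n_m}(V_m>\mathcal R_P+\varepsilon)+o(1)$. This tends to $0$ by ii). ∎

**Proof of Corollary 7** Sufficiency follows from Theorem 3 and Proposition 4. For necessity, recall that an uncountable compact metric space carries an atomless probability measure $P_X$. Let $\eta$ take each of the values $1/4$ and $3/4$ on a set of mass $1/2$, and let $L$ be the squared hinge loss. Then $\mathcal S_{L,P}=1$ and $\mathcal R_P=1/4$. If $\liminf n\lambda_n=0$, Theorem 6 provides a universal kernel for which (2) fails. ∎
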